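# On Hessians and Sign Patterns with Exact SDP-RLT Relaxations of Quadratic Programs with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDP-RLT relaxation is a standard lower bound for the minimum of a nonconvex quadratic function over a box. We ask for which Hessians it is exact for every linear term and every box or, equivalently, yields the convex envelope on every box. We give a necessary and sufficient condition for every Hessian whose positive diagonal entries index a positive definite submatrix. Without any convexity assumption, we then determine all sign patterns that guarantee exactness. There are exactly three obstructions: an unbalanced cycle, a four-vertex path with positive diagonal entries at both inner vertices, and a four-leaf star with positive diagonal entries at the center and at two leaves. The first condition is coNP-complete to check, whereas the second can be checked in linear time.

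**Keywords:** Quadratic programming with box constraints, Semidefinite relaxation, Convex envelope, Signed graph

**AMS Subject Classification:** 90C20, 90C22, 90C26

## 1 Introduction

We consider the NP-hard problem

$$\text{(BoxQP)}\qquad \ell^*=\min\{q(x):x\in F\},\qquad q(x)=\tfrac12x^\top Qx+c^\top x,$$

where $Q$ is a symmetric $n\times n$ matrix and $F=\{x:\underline x\le x\le\overline x\}$ is a box with $\underline x_i<\overline x_i$ for all $i$.

### 1.1 The SDP-RLT Relaxation

We call the functions $x_i-\underline x_i$ and $\overline x_i-x_i$ *bound factors*. A quadratic polynomial is linearized by replacing each $x_ix_j$ by $X_{ij}$. The SDP-RLT relaxation is

$$\text{(RS)}\qquad \ell^*_{RS}=\min\left\{\tfrac12\langle Q,X\rangle+c^\top x:(x,X)\in\mathcal F_{RS}\right\},$$

where $\mathcal F_{RS}$ consists of the pairs with $X\succeq xx^\top$ at which every linearized product of two bound factors is nonnegative. The relaxation is *exact* if $\ell^*_{RS}=\ell^*$. Minimizing over $X$ alone gives a convex underestimator $\ell_{RS}(x)$ of $q$ on $F$.

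### 1.2 Motivation and Contributions

Qiu and Yıldırım [16] describe the exact instances through an optimal solution and a set of dual multipliers. Their description can generate exact instances, but it does not tell us in advance whether given data lead to one. They ask how hard exactness is to recognize and how inexact instances can be constructed.

We study exactness as a property of the Hessian. We say that $Q$ is **universally exact** if (RS) is exact for every $c$ and every box. A closed convex function is determined by its conjugate, so this holds if and only if $\ell_{RS}(\cdot)$ is the convex envelope of $q$ on every box. Such a guarantee survives branching and the dualization of linear side constraints.

Our main results are the following.

1. We characterize the universally exact matrices among those whose positive diagonal entries index a positive definite submatrix (Theorem 3.1). The remaining variables can be restricted to their bounds, so this is the setting of mixed-binary quadratic programs with a strictly convex continuous part. No sparsity or sign assumption is made.
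2. We determine all sign patterns for which every instance is exact (Theorem 4.1), with no assumption on convexity or dimension. We also determine all sparsity graphs with this property (Corollary 4.1).
3. We show that universal exactness is coNP-complete to decide in the setting of the first result, whereas exact sign patterns are recognized in linear time (Proposition 5.1).
4. We give an algorithm that constructs inexact instances with known optimal solutions (Algorithm 1).

Section 2 collects the properties of dual certificates that we need. Section 3 treats individual matrices, and Section 4 treats sign patterns. Recognition and construction are the subject of Section 5. Section 6 contains examples, and Section 7 concludes.

### 1.3 Literature Review

Anstreicher [1] demonstrated the computational strength of (RS). Anstreicher and Burer [2] proved that it is exact on all instances if and only if $n\le2$. For matrices with nonpositive off-diagonal entries, Burer and Natarajan [4] proved exactness when $n\le3$ and gave a counterexample with $n=4$. Zhang and Wang [21] showed that the gap can grow linearly with $n$. We do not use the exactness results of [2, 4]; for (RS), they follow from Proposition 4.1. Our path obstruction is related to the counterexample in [4] and to the five-vertex fan in Shaked-Monderer's study of copositive matrices [17].

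The case of a zero diagonal is classical. The RLT inequalities describe the Boolean quadric polytope of a forest [14]. They give the convex envelope of a bilinear function exactly when every cycle has an even number of positive edges [13, 3]. Watanabe et al. [20] show that, for bilinear terms, the RLT and SDP-RLT relaxations coincide exactly on forests.

Dey and Khajavirad [5] and Khajavirad [9] identified the importance of the positions of the positive diagonal entries. They obtain exact conic formulations under sufficient conditions on these positions, using products of higher degree than those in (RS). Sufficient sign and graph conditions for semidefinite relaxations of quadratically constrained problems appear in [10, 18, 11]. To the best of our knowledge, no necessary and sufficient condition on the Hessian or on its sign pattern was known for (RS) in arbitrary dimension with positive diagonal entries.

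### 1.4 Notation

We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $\circ$ for the componentwise product. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum, and $v^\pm=(\pm v)\vee0$. We set

$$P=\{i:Q_{ii}>0\},\qquad N=\{i:Q_{ii}\le0\},\qquad y=x_P,\qquad z=x_N.$$

The graph $G(Q)$ has an edge $ij$ whenever $i\ne j$ and $Q_{ij}\ne0$. Paths and cycles need not be induced.

We call $Q$ *submodular* if its off-diagonal entries are nonpositive. *Switching* a variable means replacing it by its negative, and $Q$ is *balanced* if it becomes submodular after switching some variables. Equivalently, every cycle of $G(Q)$ has an even number of positive edges [8]. If $Q_{SS}\succ0$, then $Q/S$ denotes the Schur complement of $Q_{SS}$ in $Q$.

## 2 Certificates of Exactness

This section restates exactness as a polynomial identity and derives three tools from it.

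A *certificate* for a quadratic polynomial $p$ on $F$ is an identity

$$p=\sigma+\sum_k\lambda_kg_kg_k', \tag{1}$$

where $\sigma$ has degree at most two and is nonnegative on $\mathbb R^n$, each $\lambda_k$ is positive, and $g_k,g'_k$ are bound factors. Let $\mathcal K(F)$ be the cone of polynomials that have a certificate. An affine function that is nonnegative on $F$ is a nonnegative combination of bound factors. The product of two such functions therefore lies in $\mathcal K(F)$.

The dual of (RS) maximizes $\lambda$ subject to $q-\lambda\in\mathcal K(F)$. Strong duality holds and the dual optimum is attained [16, Lemma 5.2]. Hence *$Q$ is universally exact if and only if every quadratic polynomial with Hessian $Q$ that is nonnegative on a box has a certificate on that box.*

**Lemma 2.1.** *Suppose that (1) holds. Let $Z$ be the set of zeros of $p$ in $F$, and let $H$ be the Hessian of $\sigma$.*

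*(i) Each term in (1) vanishes on $Z$, and $H(w-w')=0$ for all $w,w'\in Z$.*

*(ii) If $\partial_ip(w)>0$ for some $w\in Z$, then some bound factor vanishes at every $w'\in Z$ with $w'_i>\underline x_i$.*

*Proof.* All terms are nonnegative on $F$, so they vanish on $Z$. Each point of $Z$ then minimizes $\sigma$, so $\nabla\sigma=0$ on $Z$. This proves (i).

For (ii), order the factors so that $g_k(w)=0$ for each $k$. Then $\nabla p(w)=\sum_k\lambda_kg'_k(w)\nabla g_k$. Hence $g_k=x_i-\underline x_i$ for some $k$, and $g_k'$ is the required factor by (i). ∎

We will combine part (i) with the following observation:

$$H(d+e_s)=H(d'+e_t)=0\quad\Longrightarrow\quad H_{st}=d^\top Hd'. \tag{2}$$

**Lemma 2.2.** *Universal exactness is preserved under limits, direct sums, the map $Q\mapsto DQD$ for invertible diagonal $D$, passage to principal submatrices, and passage to $Q/S$ when $Q_{SS}\succ0$.*

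*Proof.* Both optimal values are continuous in $Q$. Certificates of direct summands can be added, and diagonal changes of variables preserve boxes and certificates. For a principal submatrix, let the other entries of $D$ tend to zero and then fix the other variables in a certificate.

Finally, let $R$ be the complement of $S$, and let $p(x_R)$ have Hessian $Q/S$ and be nonnegative on a box $F'$. Put $\xi(x_R)=-Q_{SS}^{-1}Q_{SR}x_R$. The polynomial $p+\frac12(x_S-\xi)^\top Q_{SS}(x_S-\xi)$ has Hessian $Q$. It therefore has a certificate on the product of $F'$ with a box containing $\xi(F')$. Substituting $x_S=\xi(x_R)$ turns each bound factor into an affine function that is nonnegative on $F'$. Thus $p\in\mathcal K(F')$. ∎

Suppose now that $z$ ranges over $[0,1]^N$, and let $\psi(z)$ be the minimum of $q(y,z)$ over the box of $y$. A *chain* is a sequence $0=z^0,z^1,\dots,z^{|N|}=e$ whose consecutive differences are unit vectors. Values prescribed on a chain have a unique affine interpolant. We write $L$ for the interpolant of $\psi$. The next lemma is the standard argument behind the Lovász extension [6, 12].

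**Lemma 2.3.** *(i) If $q-L\in\mathcal K(F)$ for every chain, then (RS) is exact.*

*(ii) If $\psi$ is submodular on $\{0,1\}^N$, then $q-L\ge0$ on $F$ for every chain.*

*Proof.* Given $(x,X)\in\mathcal F_{RS}$, sort the components of $x_N$ to obtain a chain whose convex hull contains $x_N$. Linearizing the certificate shows that the objective value is at least $L(x_N)\ge\min_t\psi(z^t)\ge\ell^*$. This proves (i).

In (ii), the greedy inequality for submodular functions [6] gives $L\le\psi$ on $\{0,1\}^N$. The claim follows because $q-L$ is concave in each $z_s$. ∎

## 3 Exact and Inexact Hessians

In this section, we assume that $A:=Q_{PP}\succ0$ and describe the universally exact matrices. The set $P$ may be empty. For $s\in N$, we write $b_s=Q_{Ps}$.

### 3.1 Response Vectors

For $s\in N$ and $S\subseteq P$, the *response vector* $d_s^S\in\mathbb R^P$ equals $-Q_{SS}^{-1}Q_{Ss}$ on $S$ and zero elsewhere. It is the rate at which the optimal $y$ moves with $z_s$ when exactly the variables in $S$ are free. For a nonnegative diagonal matrix $\Lambda$, we also define

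$$d_s(\Lambda)=-(A+\Lambda)^{-1}b_s,\qquad \mathcal D_s=\{d\in\mathbb R^P:d\circ(Ad+b_s)\le0\}.$$

**Lemma 3.1.** *(i) $\mathcal D_s$ is the closure of the set of vectors $d_s(\Lambda)$.*

*(ii) $\mathcal D_s$ contains every $d_s^S$ and is contained in their convex hull.*

*(iii) The sign of the $i$th component of $d_s(\Lambda)$ does not depend on $\Lambda_{ii}$.*

*(iv) If $y$ and $y'$ minimize $q(\cdot,z)$ and $q(\cdot,z+e_s)$ over the same box, then $y'-y\in\mathcal D_s$.*

*Proof.* If $d=d_s(\Lambda)$, then $Ad+b_s=-\Lambda d$, so $d$ lies in the closed set $\mathcal D_s$. Conversely, given $d\in\mathcal D_s$, put $\Lambda_{ii}=-(Ad+b_s)_i/d_i$ on the support of $d$ and let the other diagonal entries tend to infinity. Then $d_s(\Lambda)\to d$, which proves (i).

Clearly $d_s^S\in\mathcal D_s$. Put $\omega_S=\det(A_{SS})\prod_{j\in P\setminus S}\Lambda_{jj}\ge0$. Expanding the determinants in Cramer's rule gives

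$$\det(A+\Lambda)=\sum_S\omega_S,\qquad \det(A+\Lambda)\,d_s(\Lambda)=\sum_S\omega_Sd_s^S.$$

This proves (ii). Only sets containing $i$ contribute to the $i$th component of the last sum, which proves (iii).

For (iv), let $g$ and $g'$ be the gradients with respect to $y$ at the two minimizers. Optimality gives $g_i(y'_i-y_i)\ge0\ge g'_i(y_i'-y_i)$ for each $i$, and $g'-g=A(y'-y)+b_s$. ∎

### 3.2 Two Necessary Conditions

**Lemma 3.2.** *Let $Q$ be universally exact.*

*(i) If $P=\emptyset$, then $Q$ is balanced.*

*(ii) If $n=3$ and $P=\{1\}$, then $Q_{12}Q_{13}Q_{23}\le0$.*

*Proof.* (i) Maximize $\alpha(0)$ over the affine functions $\alpha$ with $\alpha(v)\le\frac12v^\top Qv$ for all $v\in\{-1,1\}^n$. At an optimal vertex of this linear program, the tight points affinely span $\mathbb R^n$. By duality, they carry a random vector $\xi$ with mean zero.

The polynomial $\frac12x^\top Qx-\alpha$ is nonnegative on $[-1,1]^n$, so it has a certificate. Lemma 2.1(i) forces $\sigma=0$. For each edge $ij$, the certificate therefore contains a product $(1+ax_i)(1+bx_j)$ with $a,b\in\{-1,1\}$ and $ab=\operatorname{sign}Q_{ij}$. This product vanishes at $\xi$. Taking expectations gives $\mathbb E[\xi_i\xi_j]=-\operatorname{sign}Q_{ij}$, so $\xi_i\xi_jQ_{ij}<0$ almost surely. Any value of $\xi$ gives the required switching.

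(ii) Suppose that the product is positive. By Lemma 2.2, we may assume that $Q_{11}=1$, $Q_{12}=Q_{13}=-1$, and $Q_{23}=\theta>0$. Choose $0<\eta<\min\{1,\theta/2\}$. On $[0,2\eta]\times[0,1]^2$, consider

$$p=\tfrac12y^2+(1-\eta-z_2-z_3)y+\theta z_2z_3+\tfrac12\sum_{s=2,3}\left(\eta^2z_s+Q_{ss}(z_s^2-z_s)\right).$$

At $z=(0,0)$, this equals $\frac12y^2+(1-\eta)y$. At $z=(1,0)$ and $z=(0,1)$, it equals $\frac12(y-\eta)^2$. At $z=(1,1)$, it is at least $\theta-2\eta+\eta^2>0$. Hence $p\ge0$ on the box.

The origin is a zero with $\partial_yp>0$, but no bound factor vanishes at both of the zeros $(\eta,1,0)$ and $(\eta,0,1)$. This contradicts Lemma 2.1(ii). ∎

### 3.3 Description of Universally Exact Hessians

We can now state our first main result.

**Theorem 3.1.** *Suppose that $A=Q_{PP}\succ0$. Then $Q$ is universally exact if and only if the variables in $N$ can be switched so that*

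$$d_s^S\circ d_t^{S'}\ge0\qquad\text{and}\qquad (d_s^S)^\top A\,d_t^{S'}\ge Q_{st} \tag{3}$$

*for all distinct $s,t\in N$ and all $S,S'\subseteq P$.*

*Proof.* By Lemma 3.1(ii), condition (3) is equivalent to

$$d\circ d'\ge0,\qquad d^\top Ad'\ge Q_{st}\qquad(s\neq t,\ d\in\mathcal D_s,\ d'\in\mathcal D_t). \tag{4}$$

By Lemma 3.1(i), it suffices to check (4) for $d=d_s(\Lambda)$ and $d'=d_t(\Lambda')$. For these vectors, $Ad+b_s=-\Lambda d$ and $Ad'+b_t=-\Lambda'd'$. Passing to limits, we see that (4) implies

$$(Ad+b_s)\circ(Ad'+b_t)\ge0\qquad(s\neq t,\ d\in\mathcal D_s,\ d'\in\mathcal D_t). \tag{5}$$

*Sufficiency.* Condition (3) is invariant under positive scaling of the variables in $N$, so we may assume that $z\in[0,1]^N$. Fix a chain, and number $N$ so that $z^t-z^{t-1}=e_t$. Let $y^t$ minimize $q(\cdot,z^t)$ over $[\underline y,\overline y]$, and put $g^t=\nabla_yq(y^t,z^t)$.

By Lemma 3.1(iv), $d_t:=y^t-y^{t-1}$ lies in $\mathcal D_t$. Since $g^t-g^{t-1}=Ad_t+b_t$, relation (5) shows that each component of $g^t$ is monotone in $t$. The same is then true of $(g^t)^+$ and $(g^t)^-$.

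Let $\hat y(z)$, $\lambda(z)$, and $\mu(z)$ be the affine interpolants of $y^t$, $(g^t)^+$, and $(g^t)^-$. On $[0,1]^N$, the interpolant of a monotone sequence lies between its first and last terms. Thus $\lambda(z),\mu(z)\ge0$ there. Define

$$r=q-L-\tfrac12(y-\hat y(z))^\top A(y-\hat y(z))-\lambda(z)^\top(y-\underline y)-\mu(z)^\top(\overline y-y).$$

The three terms subtracted from $q-L$ lie in $\mathcal K(F)$.

The affine maps $\nabla_yq(\hat y(z),z)$ and $\lambda(z)-\mu(z)$ agree on the chain, and hence everywhere. It follows that $\nabla_yr=0$, so $r$ depends only on $z$. Evaluating at $(y^t,z^t)$ and using complementary slackness shows that $r$ vanishes on the chain.

The Hessian of $r$ has entries $Q_{st}-d_s^\top Ad_t$. These are nonpositive, by (4) if $s\ne t$ and by $Q_{ss}\le0$ if $s=t$. Hence there are $\rho_{st}\ge0$ such that $r-\sum_{s\le t}\rho_{st}z_t(1-z_s)$ is affine. This difference vanishes on the chain, so it is zero. Therefore $q-L\in\mathcal K(F)$, and Lemma 2.3(i) applies.

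*Necessity.* Let $Q$ be universally exact. We proceed in four steps.

*Step 1: the switching.* By Lemmas 2.2 and 3.2(i), we can switch variables in $N$ so that $Q/P$ is submodular. Fix distinct $s,t\in N$. For $S\subseteq P$ and $i\in P\setminus S$, write $M=Q/S$. Lemmas 2.2 and 3.2(ii) give $M_{is}M_{it}M_{st}\le0$. If $M_{st}>0$, then

$$\bigl(Q/(S\cup\{i\})\bigr)_{st}=M_{st}-M_{is}M_{it}/M_{ii}>0.$$

Repeating this step would give $(Q/P)_{st}>0$. Hence $(Q/S)_{st}=Q_{st}+b_t^\top d_s^S\le0$ for every $S$, and therefore

$$Q_{st}+b_t^\top d\le0\qquad(d\in\mathcal D_s). \tag{6}$$

By Lemma 2.2, we may now assume that $N=\{s,t\}$. For any box of $y$, the minimizer defining $\psi(z)$ is unique, so $\psi$ is continuously differentiable. By Lemma 3.1(iv), the difference $\partial_t\psi(z+e_s)-\partial_t\psi(z)$ has the form of the left-hand side of (6). Thus $\psi$ is submodular on the vertices of every unit square.

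*Step 2: a test instance.* Let $d=d_s(\Lambda)$, $d'=d_t(\Lambda')$, and $K=\{i:d_id_i'<0\}$. Call $(\Lambda,\Lambda')$ *reduced* if $\Lambda_{ii}=\Lambda'_{ii}=0$ for all $i\in K$. For a reduced pair, take $c=0$, $z_s\in[0,1]$, and $z_t\in[-1,0]$. In the coordinates $(y,z_s,z_t)$, consider the points

$$x^-=(-d',0,-1),\qquad x^0=(0,0,0),\qquad x^+=(d,1,0).$$

The gradients with respect to $y$ at these points are $\Lambda'd'$, $0$, and $-\Lambda d$.

Whenever $\Lambda_{jj}d_j\ne0$, make $d_j$ a bound on $y_j$. Whenever $\Lambda'_{jj}d'_j\ne0$, make $-d_j'$ a bound on $y_j$. Positive values serve as upper bounds and negative values as lower bounds. These choices are consistent, because such an index $j$ is not in $K$. Choose all remaining bounds far away.

Each of the three points now minimizes $q$ over $y$ for its value of $z$. The point $y=0$ is interior, and no bound factor vanishes at both $x^-$ and $x^+$. The three values of $z$ form a chain of the translated unit square. By Step 1 and Lemma 2.3(ii), $q-L$ is nonnegative on the box, so it has a certificate.

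*Step 3: the first inequality in (4).* Suppose that $K\ne\emptyset$ for some pair $(\Lambda,\Lambda')$, and choose such a pair with the fewest nonzero entries. It is reduced by Lemma 3.1(iii). Take $i\in K$. Switching $y_i$ if necessary, assume that $d_i>0>d_i'$.

In the test instance, raise the lower bound on $y_i$ to some $\eta$ with $0<\eta<\min\{d_i,-d_i'\}$, and recompute $L$. As before, $q-L$ has a certificate, and $x^\pm$ are zeros. The minimizer for $z=0$ is another zero. There we have $\partial_iq>0$, since otherwise this point would be optimal for the old box, whose unique minimizer is $y=0$. Lemma 2.1(ii) now gives a bound factor vanishing at both $x^-$ and $x^+$, a contradiction.

*Step 4: the second inequality in (4).* By Step 3, every pair is reduced. Consider a certificate for its test instance. Every product vanishes at $x^0$, so none has both factors in the variables $y$. Hence $H_{PP}=A$, and Lemma 2.1(i) and (2) give $H_{st}=d^\top Ad'$.

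The only product of a $z_s$-factor and a $z_t$-factor that vanishes at all three points is $z_s(-z_t)$. Comparing the coefficients of $z_sz_t$ gives $Q_{st}\le H_{st}$. ∎

## 4 Exact and Inexact Sign Patterns

We now drop the assumption $Q_{PP}\succ0$. We first establish exactness for a few basic classes, then exhibit an obstruction with indefinite $Q_{PP}$, and finally describe all exact sign patterns.

### 4.1 Removing the Bounds on a Variable

For a quadratic polynomial $p$ with Hessian $Q$, direct expansion gives

$$p(x)+p(w)=p(x\vee w)+p(x\wedge w)-\bigl((x-w)^+\bigr)^\top Q\,(x-w)^-. \tag{7}$$

If $Q$ is submodular, the last term, including its sign, is nonnegative. The next lemma allows us either to delete an edge or to eliminate a variable.

**Lemma 4.1.** *Let $n\ge2$, and let $p$ be a quadratic polynomial that is nonnegative on $F=[0,1]^n$. Suppose that its Hessian $Q$ is submodular and that $Q_{1i}<0$ for all $i\ge2$. Then there is a quadratic polynomial $\tilde p$, nonnegative on $F$ and with submodular Hessian $\tilde Q$, such that $p-\tilde p\in\mathcal K(F)$ and one of the following holds:*

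*(i) $\tilde Q$ agrees with $Q$ outside the first row and column, and $\tilde Q_{1i}=0$ for some $i\ge2$.*

*(ii) $\tilde p$ does not depend on $x_1$, and $\tilde Q_{ii}\le Q_{ii}$ for all $i\ge2$.*

*Proof.* Consider the vectors $\alpha,\beta\ge0$ for which

$$f=p-\sum_{i=1}^n\alpha_ix_1(1-x_i)-\sum_{i=1}^n\beta_ix_i(1-x_1)$$

is nonnegative on $F$ and has a submodular Hessian $M$. They form a nonempty closed set, which is bounded, as evaluation at $e/2$ shows. Choose them to maximize $e^\top(\alpha+\beta)$.

If $M_{1i}=0$ for some $i\ge2$, then (i) holds with $\tilde p=f$. Assume therefore that all these entries are negative. By maximality,

$$\text{no positive multiple of any }x_1(1-x_i)\text{ is bounded above by }f\text{ on }F. \tag{8}$$

We will show that $f\ge0$ on $\mathbb R\times[0,1]^{n-1}$. Let $Z$ be the zero set of $f$ in $F$. By (7), it is closed under $\vee$ and $\wedge$. At $w\in Z$, optimality gives $\partial_if(w)\ge0$ if $w_i<1$, and $\partial_if(w)\le0$ if $w_i>0$. Put $Z'=\{w\in Z:\partial_1f(w)\le0\}$.

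First, for each $i\in\{1,\dots,n\}$ there is $w^i\in Z'$ with $\partial_if(w^i)\ge0$. Otherwise, every zero $w$ satisfies $\partial_1f(w)>0$ or $\partial_if(w)<0$. In the first case, $w_1=0$ and $f\ge\delta x_1$ near $w$ in $F$, for some $\delta>0$. In the second case, $f\ge\delta(1-x_i)$ near $w$. Compactness of $F$ then contradicts (8).

Second, $Z'$ is closed under $\wedge$. Let $w,w'\in Z'$ with $w_1\le w'_1$. There are three cases.

- If $w_1>0$, then $w\wedge w'\in Z'$ by optimality.
- If $w_1=0<w_1'$, then the last term of (7), applied to $w'$ and $w$, must vanish. Since every $M_{1i}$ with $i\ge2$ is negative, this forces $w\le w'$.
- If $w_1=w_1'=0$, then $\partial_1f(w\vee w')\ge0\ge\partial_1f(w')$. For the same reason, this forces $w\vee w'=w'$.

It follows that $w:=w^1\wedge\dots\wedge w^n$ lies in $Z'$. Moreover, $\partial_if(w)\ge0$ for every $i$. This follows from optimality if $w_i<1$. If $w_i=1$, then $w_i^i=1$, and submodularity gives $\partial_if(w)\ge\partial_if(w^i)\ge0$. Consequently, $\partial_if(w)=0$ for all $i$ in $J=\{1\}\cup\{i:w_i>0\}$.

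Third, $d^\top Md\ge0$ for every $d\ge0$ supported on $J$. Since $f(w\pm\varepsilon d)=\frac12\varepsilon^2d^\top Md$, it suffices that one of these two points lies in $F$ for small $\varepsilon>0$. If $w_1>0$, then $w-\varepsilon d\in F$. If $w_1=0$, then no $w_i$ equals one, because (7) would give $f\ge|M_{1i}|x_1(1-x_i)$ on $F$, contrary to (8). In this case $w+\varepsilon d\in F$.

Now let $x_1<0$ and $x_2,\dots,x_n\in[0,1]$. Then $x\vee w\in F$, and $x\wedge w=w-d$ for some $d\ge0$ supported on $J$. By (7),

$$f(x)\ge f(x\vee w)+\tfrac12d^\top Md\ge0.$$

The substitution $x\mapsto e-x$ exchanges the roles of $\alpha$ and $\beta$, and gives the same conclusion for $x_1>1$.

Thus $f\ge0$ on $\mathbb R\times[0,1]^{n-1}$. As $\partial_1f$ is not identically zero, this implies $M_{11}>0$. Put

$$\tilde p=\min_{x_1\in\mathbb R}f=f-\frac{(\partial_1f)^2}{2M_{11}}.$$

Its Hessian entries are $Q_{ij}-M_{1i}M_{1j}/M_{11}\le Q_{ij}$ for $i,j\ge2$, so (ii) holds. ∎

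**Proposition 4.1.** *A submodular matrix $Q$ is universally exact in each of the following cases:*

*(i) $|P|\le1$.*

*(ii) $n\le3$.*

*(iii) $G(Q)$ is a star with three leaves.*

*(iv) $G(Q)$ is a star with at most one leaf in $P$.*

*Proof.* In case (i), all response vectors are nonnegative and have at most one component. Condition (3) therefore holds.

For the other cases, we use induction on $n$ and, for fixed $n$, on the number of edges. All cases are invariant under positive diagonal scaling, so it suffices to consider the unit box. By Lemma 2.2 and case (i), we may assume that $G(Q)$ is connected and $n\ge2$. Then some vertex is adjacent to all others; in a star we take the center. Apply Lemma 4.1 at this vertex.

If an edge disappears, the new matrix is a direct sum of matrices covered by the induction hypothesis. If the variable disappears, cases (ii) and (iii) lead to case (ii) with fewer variables, and case (iv) leads to case (i). ∎

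Case (ii) is due to Burer and Natarajan [4].

### 4.2 An Inexact Star

Cases (iii) and (iv) do not extend to all stars.

**Lemma 4.2.** *The polynomial*

$$p=2-u^2+2(u-v_1)^2+2(u-v_2)^2+4z_1(3-u)+4z_2(3+u)$$

*is nonnegative on the box $u\in[-5,5]$, $v_1\in[-5,1]$, $v_2\in[-1,5]$, $z\in[0,1]^2$, but has no certificate there.*

*Proof.* Minimizing over all variables except $u$ gives $2-u^2$ for $|u|\le1$, $(|u|-2)^2$ for $1\le|u|\le3$, and $(|u|-4)^2$ for $3\le|u|\le5$. Hence $p\ge0$. In the coordinates $(u,v_1,v_2,z_1,z_2)$, its zeros are

$$(2,1,2,0,0),\quad(4,1,4,1,0),\quad(-2,-2,-1,0,0),\quad(-4,-4,-1,0,1).$$

Suppose that a certificate exists. The only product in the variables $u,v_1,v_2$ that vanishes at all four zeros is $(1-v_1)(1+v_2)$. The corresponding block of $H$ therefore has the form

$$H_0=\begin{bmatrix}6&-4&-4\\-4&4&h\\-4&h&4\end{bmatrix}.$$

The first and third zeros give $H_0(4,3,3)^\top=0$, so $h=4/3$. By (2),

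$$H_{z_1z_2}=(2,0,2)\,H_0\,(-2,-2,0)^\top=8/3.$$

The only product of a $z_1$-factor and a $z_2$-factor that vanishes at all four zeros is $z_1z_2$. The coefficient of $z_1z_2$ in $p$ would thus be at least $8/3$, whereas it is zero. ∎

### 4.3 Description of Exact Sign Patterns

A *sign pattern* is a symmetric matrix with entries in $\{-,0,+\}$. It determines the graph $G$, the sets $P$ and $N$, and whether its matrices are balanced. We call it *exact* if (RS) is exact on the unit box for every $Q$ with this pattern and every $c$. By scaling, this means that every such $Q$ is universally exact.

**Theorem 4.1.** *A sign pattern is exact if and only if the following three conditions hold:*

*(a) Every cycle of $G$ has an even number of positive edges.*

*(b) No path on four vertices has both inner vertices in $P$.*

*(c) No vertex of $P$ has both degree at least four and at least two neighbors in $P$.*

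*Proof. Necessity.* Consider an exact pattern. By Lemma 2.2, its matrices remain universally exact when we set entries to zero, delete variables, and switch variables. Setting the diagonal to zero and applying Lemma 3.2(i) gives (a).

If (b) fails, these operations produce a matrix with $P=\{1,2\}$, $N=\{s,t\}$, and

$$A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad b_s=-e_1,\qquad b_t=-e_2,\qquad Q_{NN}=0. \tag{9}$$

The quantity $(d_s^S)^\top Ad_t^{S'}$ equals $-1/4$ for $S=\{1\}$, $S'=\{2\}$, and it equals $1/3$ for $S=S'=P$. Thus (3) fails under every switching, contrary to Theorem 3.1.

If (c) fails, the same operations produce the Hessian in Lemma 4.2, which is not universally exact.

*Sufficiency.* By (a), we may assume that $Q$ is submodular and $F=[0,1]^n$. For each component $C$ of the subgraph induced by $P$, let $q_C(x_C,z)$ collect the terms of $q$ that involve a variable in $C$. Let $q_0(z)$ collect the remaining terms. The Hessian of $q_0$ is universally exact by Proposition 4.1(i). We claim that the same holds for each $q_C$.

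Suppose first that an edge $ij$ inside $C$ has both ends of degree at least two in $G$. By (b), both ends have degree exactly two, and they have a common neighbor $k$. If $k\in P$, the same argument applied to the edge $ik$ shows that $k$ has degree two. Whether $k\in P$ or $k\in N$, the polynomial $q_C$ involves only $x_i,x_j,x_k$, so Proposition 4.1(ii) applies.

Otherwise, since $C$ is connected, at most one of its vertices has degree at least two. The graph of $q_C$ is then a star, apart from isolated vertices. By (c), this star has at most three leaves or at most one leaf in $P$. Proposition 4.1 applies again, which proves the claim.

Let $\psi_C(z)=\min_{x_C}q_C(x_C,z)$ and $\psi_0=q_0$. These functions are submodular, because partial minimization over a box preserves submodularity [19]. Fix a chain, and let $L_C$ and $L_0$ be their interpolants. By Lemma 2.3(ii), the polynomials $q_C-L_C$ and $q_0-L_0$ are nonnegative on $F$, so they have certificates.

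Since $\psi=\psi_0+\sum_C\psi_C$, the sum of these certificates is a certificate for $q-L$. Lemma 2.3(i) completes the proof. ∎

The following consequence is the sparse counterpart of the theorem of Anstreicher and Burer [2].

**Corollary 4.1.** *Let $G$ be a graph. The SDP-RLT relaxation is exact for all instances with $G(Q)\subseteq G$ if and only if every component of $G$ is an isolated vertex or a star with at most three leaves.*

*Proof.* Every pattern on a subgraph of such a graph satisfies (a)–(c). Conversely, a cycle can be signed so as to violate (a), so $G$ must be a forest. If all diagonal entries are taken positive, (b) forces each nontrivial component to be a star, and (c) allows at most three leaves. ∎

## 5 Recognition and Construction

In this section, we apply the two descriptions to the algorithmic questions of [16], treating recognition at the level of the Hessian.

### 5.1 Complexity of Recognition

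**Proposition 5.1.** *Exact sign patterns can be recognized in time linear in the size of $G$. For rational matrices with $Q_{PP}\succ0$, deciding universal exactness is coNP-complete, even if $Q$ is submodular and $|N|=2$.*

*Proof.* Condition (a) can be tested by graph search, and (c) by counting neighbors. Condition (b) says that each edge inside $P$ either has an end of degree one, or has two ends of degree two with a common neighbor. This proves the first assertion.

For a pair $s,t$, condition (3) depends on the switching only through whether $s$ and $t$ are switched alike. A witness of failure lists violating sets $S,S'$ for each pair and each excluded choice. One can verify these violations, and check that no switching avoids all excluded choices, in polynomial time. The problem is therefore in coNP.

For hardness, let $W$ be the adjacency matrix of a graph on $m$ vertices, and let $\kappa$ be a positive integer. Deciding whether some cut has at least $\kappa$ edges is NP-complete [7]. Put $\delta=1/(10m^3)$ and

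$$A=I-\delta W,\qquad b_s=b_t=-e,\qquad Q_{ss}=Q_{tt}=0,\qquad Q_{st}=-\delta(\kappa-\tfrac12).$$

Then $A\succ0$. By the Neumann series, the entries of $d_s^S=d_t^S$ on $S$ lie in $[1,(1-\delta m)^{-1}]$, and $(1-\delta m)^{-2}\le1+0.3/m^2$. The first inequality in (3) holds exactly when $s$ and $t$ are switched alike.

If $S\cap S'\ne\emptyset$, then $(d_s^S)^\top Ad_t^{S'}\ge1-2\delta m^2>0$. If $S$ and $S'$ are disjoint and joined by $k$ edges, this quantity lies in $[-\delta(k+0.3),-\delta k]$. By Theorem 3.1, $Q$ is universally exact if and only if every cut has fewer than $\kappa$ edges. ∎

### 5.2 Construction of Instances with Inexact SDP-RLT Relaxations

Step 4 in the proof of Theorem 3.1 leads to a construction. We write $\|v\|_A^2=v^\top Av$.

**Algorithm 1** (an instance with $\ell^*_{RS}<\ell^*=0$).

1. Choose $m\ge1$, an $m\times m$ matrix $A\succ0$, and positive vectors $d,d',\gamma,\gamma'\in\mathbb R^m$.
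2. Set $F=\{(y,z):-d'\le y\le d,\ z\in[0,1]^2\}$.
3. Set
$$\begin{aligned}p={}&\tfrac12\|y-z_1d+z_2d'\|_A^2+z_1\gamma^\top(d-y)+z_2\gamma'^\top(y+d')\\&+\tfrac12\|d\|_A^2z_1(1-z_1)+\tfrac12\|d'\|_A^2z_2(1-z_2).\end{aligned}$$
4. Choose $0<\theta\le\min\{p(y,1,1):-d'\le y\le d\}$ and return $q=p-\theta z_1z_2$.

**Proposition 5.2.** *Algorithm 1 returns an instance with $\ell^*_{RS}<\ell^*=0$. The points $(0,0,0)$, $(d,1,0)$, and $(-d',0,1)$ are optimal solutions.*

*Proof.* The convex problem in Step 4 of the algorithm has a positive value, because $\gamma^\top(d-y)+\gamma'^\top(y+d')>0$ on its feasible region. The function $q$ is affine in each $z_s$, is nonnegative on $F$ for binary $z$, and vanishes at the three points. Hence $\ell^*=0$.

As in Step 4 of the proof of Theorem 3.1, a certificate would satisfy $H_{PP}=A$ and $H_{z_1z_2}=-d^\top Ad'$. Its only possible product linking $z_1$ and $z_2$ is $z_1z_2$. This would give $Q_{z_1z_2}\ge-d^\top Ad'$, whereas $Q_{z_1z_2}=-d^\top Ad'-\theta$. ∎

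## 6 Examples and Discussion

The following examples show what Theorem 3.1 detects beyond the sign pattern.

**Example 6.1.** In (9), change $Q_{st}$ to $-\tau$. The response vectors of $s$ are $0$, $(\frac12,0)$, and $(\frac23,\frac13)$, and those of $t$ are obtained by exchanging the two coordinates. The first inequality in (3) requires $s$ and $t$ to be switched alike. The smallest value of $(d_s^S)^\top Ad_t^{S'}$ is $-1/4$. The matrix is therefore universally exact if and only if $\tau\ge1/4$, although its sign pattern is the same for all $\tau>0$.

**Example 6.2.** Let $Q$ be submodular with $A\succ0$, and let $-W$ be the off-diagonal part of $A$. Every principal submatrix of $A$ has a nonnegative inverse, and $Ad_s^S+b_s\le0$. Hence $0\le d_s^S\le-A^{-1}b_s$. It follows that $Q$ is universally exact whenever

$$Q_{st}\le-\,b_s^\top A^{-1}WA^{-1}b_t\qquad\text{for all distinct }s,t\in N.$$

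This condition can be checked in polynomial time. For any sizes of $P$ and $N$, it holds on a nonempty open set of matrices with no zero entries.

If $|N|\le1$, condition (3) is void, so every matrix with $Q_{PP}\succ0$ is universally exact, whatever its signs. If $P=\emptyset$, condition (3) says that $Q$ is balanced, which is the classical condition for the RLT relaxation [13, 3]. The semidefinite constraint thus enlarges the class of universally exact matrices only when some diagonal entry is positive.

## 7 Concluding Remarks

We have described all sign patterns on which the SDP-RLT relaxation is always exact, and all universally exact matrices with $Q_{PP}\succ0$. In both cases, the relaxation gives the convex envelope on every box.

We have not characterized the individual matrices whose block $Q_{PP}$ is singular or indefinite and whose sign pattern is inexact. Proposition 5.1 shows that any such characterization is coNP-hard to check. Lemma 4.1 requires no convexity and may be a useful starting point for this remaining case.
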